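# Small clock wander destabilizes the agreed value of modulated dynamic consensus of order two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Modulated Distributed Virtual Observer (MDVO) computes the geometric center of several leaders, and its first $m$ derivatives, by a prescribed deadline. We ask what it computes when each robot integrates the protocol on its own clock. The network is fixed, connected and undirected, links are ideal, and clock rates are smooth. For small rate deviations $\eta$ and a fixed gain margin, the robots agree exactly from the start. Up to errors of order $1/\eta$, their common output obeys a linear equation that involves neither the graph nor the gains. For every $m\ge2$ and every profile of persistently varying relative rates, this equation is exponentially unstable when $\eta>0$ is small, with a rate of exact order $\eta^{1/\lfloor m/2\rfloor}$. For even $m$ and for $m=3$ it is unstable at every amplitude. For $m=1$ it is never exponentially unstable. Hence, for $m\ge2$, an arbitrarily small excursion of one leader can produce an error of order $1/\eta$ with no disagreement among the robots. Finally, given a common start and known bounds on the clocks and the leaders' motion, a self-timed observer recovers the exact center by the deadline, with bounded gains and no additional shared signal.

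**Keywords:** Distributed control; Dynamic consensus; Clock drift; Sliding modes; Prescribed-time convergence

## I. Introduction

Dynamic consensus protocols let the agents of a network track the average of their time-varying signals [2]. Sliding modes make the tracking exact, both at first order [3] and, through the EDCHO protocol, at arbitrary order [4]–[6]. Aldana-López, Gómez-Gutiérrez, Aragüés and Sagüés [1] multiply the inputs of EDCHO by a modulating function, so that the network starts in agreement and stays there. A ratio of such blocks, the MDVO, gives every follower robot the geometric center of a group of leaders by a prescribed deadline.

The modulating function needs a timer. Remark 2 of [1] observes that small errors in this timer change the settling time only slightly. In a robot, however, the oscillator behind the timer also drives the integrators. The two ends of a link then integrate their opposite corrections at different speeds, and the conservation law that identifies the agreed value with the average is lost.

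For first-order linear consensus with constant rates, the outcome is a weighted average [7], [8]. Real oscillators also wander, meaning that their relative rates keep changing [10]. To our knowledge, the effect of wander on high-order exact consensus has not been studied.

Modulation makes this effect exactly computable, because it removes the nonlinear transient. We show that, for small deviations, the common output $y$ of a block of order $m$ solves

$$\sum_i\Big(\frac{d}{d\tau_i}\Big)^{m+1}(y-\sigma_i)=0$$

until its error becomes large. Here $\tau_i$ and $\sigma_i$ are the clock and the modulated input of robot $i$.

Our main result concerns the free solutions of this equation. Each summand alone has only polynomial solutions. Nevertheless, for $m\ge2$, every persistent wander profile of sufficiently small amplitude makes the sum exponentially unstable. No resonance or adversarial choice of the profile is needed. We find the order of the growth rate, and its leading constant for periodic wander. We then show that any one leader can excite the instability, and we give an observer that avoids it.

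### A. Notation

Throughout, $m\ge1$, $n=m+1$ and $h=\lfloor m/2\rfloor$. We write $\lceil x\rfloor^a=|x|^a\operatorname{sign}(x)$, componentwise for vectors. Dots and superscripts $(\mu)$ denote derivatives in true time $t$. A bar denotes the average over all robots, except in the leaders' center $\bar{\mathbf p}$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Problem statement

Consider $N\ge2$ robots on a fixed connected undirected graph, with neighbor sets $\mathcal N_i$. The $N_L\ge1$ robots in $\mathcal I_L$ are leaders. They have positions $\mathbf p_i(t)\in\mathbb R^3$ and center $\bar{\mathbf p}=N_L^{-1}\sum_{i\in\mathcal I_L}\mathbf p_i$. All robots start at $t=0$ and know a bound $N_{\max}\ge N$. Communication is continuous, noiseless and without delay.

Robot $i$ has a clock $\tau_i$ with $\tau_i(0)=0$. Differentiation with respect to it is

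$$D_i=\frac{d}{d\tau_i}=\alpha_i(t)\frac d{dt},\qquad \alpha_i(t)=e^{\eta f_i(t)}.\tag{1}$$

The *profile* $f=(f_1,\dots,f_N)$ is smooth and bounded, with bounded derivatives of every order. The number $\eta\ge0$ is the *amplitude*.

**Definition 1.** The profile *wanders* if there are $P,\delta_0>0$ such that, on every closed interval of length $P$, some difference $f_i-f_j$ has oscillation at least $\delta_0$.

A periodic profile wanders unless all the clocks are proportional.

A modulating function $\kappa$ equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has a Lipschitz $m$-th derivative. Given a deadline $T_c$ and local signals $s_i$, the consensus block of [1], run on local clocks, is

$$\begin{aligned}
D_ix_{i,\mu}&=x_{i,\mu+1}+\theta^{\frac{\mu+1}{n}}k_\mu\sum_{j\in\mathcal N_i}\lceil y_{i,0}-y_{j,0}\rfloor^{\frac{m-\mu}{n}},\\
y_{i,\mu}&=D_i^\mu\sigma_i-x_{i,\mu},\qquad \sigma_i=\kappa(\tau_i/T_c)\,s_i,
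\end{aligned}\tag{2}$$

for $0\le\mu\le m$, with $x_{i,n}=0$ and $x_{i,\mu}(0)=0$. Only $y_{i,0}$ is shared. We allow $\operatorname{sign}(0)$ to take any value in $[-1,1]$, with opposite values at the two ends of an edge. This includes all Filippov solutions.

The MDVO uses four blocks. Three receive the coordinates of $\mathbf p_i$ at leaders and $0$ at followers, and have outputs $\mathbf y_{i,\mu}$. The fourth receives the label $\ell_i$, equal to $1$ at leaders and $0$ at followers, and has output $l_{i,0}$. The estimates are

$$\hat{\mathbf p}_{i,\mu}=\frac{\mathbf y_{i,\mu}}{\max(l_{i,0},1/N_{\max})}.\tag{3}$$

For $\eta=0$ and suitable gains, $\hat{\mathbf p}_{i,\mu}=\bar{\mathbf p}^{(\mu)}$ for all $t\ge T_c$ [1]. Our problem is to describe these estimates for $\eta>0$.

## III. Modulated dynamic consensus on local clocks

### A. The agreed value

Suppose that all $y_{i,0}$ equal one function $y$ on an interval. The coupling terms with $\mu<m$ then vanish, so $x_{i,\mu}=D_i^\mu(\sigma_i-y)$ for $\mu\le m$. The sign terms cancel when the last equation is summed over $i$. For every $\eta$, this gives

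$$\sum_{i=1}^ND_i^{\,n}(y-\sigma_i)=0\quad\text{almost everywhere}.\tag{4}$$

Our first result shows that the robots do remain in agreement when $\eta$ is small.

**Assumption 1.** The gains $k_0,\dots,k_m$ are stabilizing EDCHO gains, as in Proposition 2 of Appendix A. Each $\sigma_i$ vanishes at $t=0$ with its first $m$ derivatives, and $\sigma_i^{(m)}$ is Lipschitz with constant $\theta/4$.

**Theorem 1.** Fix a profile $f$ and let Assumption 1 hold. There are $\eta_0,c_0>0$, independent of the inputs, with the following property. Let $0\le\eta\le\eta_0$, and let $y$ solve (4) with zero initial data. If

$$\eta\,|(y-\sigma_i)^{(\nu)}(t)|\le c_0\theta\quad\text{for all } i,\quad 1\le\nu\le m,\quad t\in[0,T],\tag{5}$$

then every solution of (2) satisfies $y_{i,\mu}=D_i^\mu y$ on $[0,T]$ for all $i$ and $\mu$. If $f$ is constant, the conclusion holds for every $T$ without (5).

*Proof.* See Appendix B. ∎

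### B. Instability under wander

Any two solutions of (4) differ by a solution of the *free equation*

$$\sum_{i=1}^ND_i^{\,n}y=0.\tag{6}$$

This equation has order $m$ in $v=\dot y$. Put $|v|_t=\|(v(t),\dots,v^{(m-1)}(t))\|$, and define the growth rate

$$\lambda=\max_{v\ne0}\ \limsup_{t\to\infty}\frac1t\log|v|_t,$$

where the maximum is over solutions. For proportional clocks the solutions are polynomials in $\tau_1$, so $\lambda=0$. The lowest orders show what changes otherwise.

**Proposition 1.** Define a time $u$ by $\dot u=(N^{-1}\sum_i\alpha_i^n)^{-1/n}$, and denote $d/du$ by a prime. Put $\beta_i=\alpha_i\dot u$ and

$$q=\frac1N\sum_i\beta_i^{\,n-2}(\beta_i')^2\ge0.$$

For $m=1,2,3$, respectively, equation (6) is

$$y''=0,\qquad y'''=q\,y',\qquad y''''=5q\,y''+\tfrac52q'\,y'.\tag{7}$$

*Proof.* See Appendix C. ∎

The coefficient $q$ is a weighted variance of the quantities $\beta_i'/\beta_i$. It therefore has the destabilizing sign whichever clock is speeding up. The instability extends to all higher orders.

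**Theorem 2.** Let the profile $f$ wander.

1. If $m=1$, then $\lambda=0$ for every $\eta$.
2. If $m$ is even or $m=3$, then $\lambda>0$ for every $\eta>0$.
3. For every $m\ge2$ there are $c,C,\eta_1>0$, depending only on $f$ and $m$, such that
$$c\,\eta^{1/h}\le\lambda\le C\,\eta^{1/h},\qquad 0<\eta\le\eta_1.$$
4. Let $m\ge2$ and let $f$ be periodic. Let $V_0$ be the time average of $N^{-1}\sum_i\big((f_i-\bar f)^{(h)}\big)^2$. Put $a_m=1$ for even $m$ and $a_m=m+2$ for odd $m$. Then
$$\lim_{\eta\downarrow0}\frac{\lambda}{\eta^{1/h}}=(a_mV_0)^{\frac1{2h}}\times\begin{cases}1,&h\text{ odd},\\ \cos\frac{\pi}{2h},&h\text{ even}.\end{cases}$$

*Proof.* See Appendices C and D. ∎

**Remark 1.** Neither the graph nor the gains appear in (6), so adding links or raising $\theta$ does not change $\lambda$. The clocks of the followers enter (6) in the same way as those of the leaders, although the followers' inputs are zero.

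## IV. Multi-leader observers

### A. The MDVO on local clocks

Small constant rate errors do little harm. The followers' clocks even cancel in the position estimate.

**Corollary 1.** Let $f$ be constant, let the four blocks satisfy Assumption 1, and let $N_{\max}\ge2N$. For small $\eta$ and all $t\ge T_c\max_i\alpha_i$,

$$\hat{\mathbf p}_{i,0}(t)=\frac{\sum_{j\in\mathcal I_L}\alpha_j^n\,\mathbf p_j(t)}{\sum_{j\in\mathcal I_L}\alpha_j^n}.$$

*Proof.* The solution of (4) is $y=\sum_i\alpha_i^n\sigma_i/\sum_i\alpha_i^n$, and Theorem 1 applies for all time. Once every timer has passed $T_c$, the label output is $N_L/N+O(\eta)\ge1/N_{\max}$. Substitution in (3) gives the claim. ∎

Thus the estimate lies in the convex hull of the leaders. Under wander it can leave the hull by a large distance, even if the clocks are perfect until the deadline.

**Theorem 3.** Let $m\ge2$, and let $f$ wander and vanish on $[0,T_c]$. Fix rest positions of the leaders for which the four blocks satisfy Assumption 1. There are $c,\eta_2>0$ such that the following holds for every $0<\eta\le\eta_2$ and every leader $j$.

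Let leader $j$ be displaced by $\delta\psi(t)$ along one coordinate axis, with $\psi\in C_c^\infty(T_c,\infty)$, while the other leaders rest. For every $\psi$ outside a proper linear subspace, and every sufficiently small $\delta\ne0$, there is a finite $T_*$ such that all robots broadcast identical signals on $[0,T_*]$ and

$$\|\hat{\mathbf p}_{i,0}(T_*)-\bar{\mathbf p}(T_*)\|\ge c/\eta\qquad\text{for all }i.$$

*Proof.* See Appendix E. ∎

**Remark 2.** The constant $c$ does not depend on $\eta$, $\psi$ or $\delta$. The error develops after the leader has returned to rest, and monitoring the disagreement between neighbors does not reveal it. We make no claim about times after $T_*$, when (5) may fail.

### B. A self-timed observer

The conservation law is restored if the blocks are integrated in a time on which the robots agree exactly. A first-order block can supply that time. It needs a channel, which we obtain by sending the constant label through a position block before the positions are introduced.

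**Assumption 2.** The robots know bounds $0<\alpha_-\le\alpha_i\le\alpha_+$ and bounds on $|\alpha_i^{(\nu)}|$ for $1\le\nu\le m$. They also know bounds on the leaders' initial positions, and on $\|\mathbf p_i^{(\nu)}(t)\|$ for $1\le\nu\le n$ and all $t\ge0$.

Put $T_1=T_c/(3\alpha_+)$ and $T_0=T_1\alpha_-/\alpha_+$. Robot $i$ runs three components, all from zero initial states.

*Logical clock.* It shares $\chi_i$, where

$$D_i\chi_i=1-N_{\max}\sum_{j\in\mathcal N_i}\operatorname{sign}(\chi_i-\chi_j).\tag{8}$$

*Rate estimator.* It applies Levant's differentiator [12] locally:

$$D_i\xi_{i,\mu}=\xi_{i,\mu+1}-\gamma_\mu\big\lceil\xi_{i,0}-\kappa(\tau_i/T_0)\chi_i\big\rfloor^{\frac{m-\mu}n},\quad 0\le\mu\le m,\quad \xi_{i,n}=0.\tag{9}$$

*Position blocks.* It runs three blocks (2), frozen while $\chi_i<T_1$. Afterwards, the right-hand sides of their state equations are multiplied by $\xi_{i,1}$. With $\kappa_a=\kappa(\chi_i/T_1-a)$, their vector input is

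$$\boldsymbol\sigma_i=\ell_i\big[(\kappa_1-\kappa_2)(1,0,0)^T+\kappa_2\,\mathbf p_i\big].$$

Their outputs are $\mathbf y_{i,\mu}=d^\mu\boldsymbol\sigma_i/d\chi_i^\mu-\mathbf x_{i,\mu}$. As in (2), a leader uses the derivatives of its own input, here converted by the chain rule using the $\xi_{i,\nu}$.

When $\chi_i=2T_1$, the robot stores the first coordinate of $\mathbf y_{i,0}$ as $l_i$. From then on it outputs

$$\hat{\mathbf p}_{i,0}=\frac{\mathbf y_{i,0}}{l_i},\qquad \hat{\mathbf p}_{i,\mu}=\frac1{l_i}\sum_{\nu=1}^\mu B_{\mu,\nu}(\xi_{i,1},\xi_{i,2},\dots)\,\mathbf y_{i,\nu}\quad(1\le\mu\le m),$$

where the $B_{\mu,\nu}$ are the Bell polynomials of the higher-order chain rule. Each robot shares four numbers, as in [1].

**Theorem 4.** Let Assumption 2 hold, and let the $k_\mu$ be as in Proposition 2. There are constants $\theta,\gamma_0,\dots,\gamma_m$, determined by $m$, $T_c$, $\kappa$ and the known bounds, for which the self-timed observer satisfies

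$$\hat{\mathbf p}_{i,\mu}(t)=D_i^\mu\bar{\mathbf p}(t)\qquad\text{for all } i,\quad 0\le\mu\le m,\quad t\ge T_c.$$

The clock deviations need not be small.

*Proof.* See Appendix F. ∎

**Remark 3.** The center is exact, and the deadline is met in true time. Each robot obtains the derivatives with respect to its own clock.

## V. Examples

The following examples are analytical.

### A. A closed-form instability

Let $m=2$, $N\ge3$ and $0<a<\sqrt{2/3}$. Choose the clocks by

$$\alpha_i^{3/2}=\sqrt{1-a^2/2}+a\cos(\omega t+2\pi i/N).$$

Then $\sum_i\alpha_i^3=N$, so $u=t$ in Proposition 1, and $q=2a^2\omega^2/9$. The free solutions are spanned by $1$ and $\exp(\pm\sqrt2\,a\omega t/3)$.

### B. Clocks that stay close forever

Let half of the robots have $f_i=\sin\omega t$, and let the others have $f_i=-\sin\omega t$. No two clock readings ever differ by more than $4\sinh(\eta)/\omega$. For $m=3$, the order simulated in [1], Theorem 2 gives $\lambda\sim\sqrt{5/2}\,\omega\eta$ as $\eta\to0$. For $m=4$ it gives $\lambda\sim2^{-3/4}\omega\sqrt\eta$.

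At fixed $\eta$, rescaling time shows that $\lambda$ is proportional to $\omega$. The offsets can therefore be arbitrarily small while the growth rate of (6) is arbitrarily large.

## VI. Comparison with related works

The convergence results for the MDVO [1], EDCHO [4] and REDCHO [5] use a common time, as does the recent arbitrary-order Lyapunov theory in [6]. We use that theory to control the disagreement. The instability found here lies in the motion that remains once there is no disagreement. It does not contradict Remark 2 of [1], which concerns only the argument of $\kappa$.

Agent-dependent time scales are studied in [7], [8], and Corollary 1 is a high-order form of the known weighting effect. Clock synchronization protocols [9]–[11] construct a common time, and [10] quantifies their errors under jitter and wander. Section V-B shows that, for $m\ge2$, small bounded offsets are not enough to rule out exponential growth in (6).

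The components of Theorem 4 are known. Equation (8) is a sign protocol of the type in [3], applied to clock readings. Modulating a signal so that an observer starts with zero error appears in [1], [15]. Combining them gives exactness by a deadline under unknown time-varying rates, with the communication load of [1].

Our negative results concern (2). They do not cover the damped protocol of [5], or designs that enforce conservation algebraically by sharing an additional variable [14].

The proof of Theorem 2 uses two established techniques: monotone quadratic forms [16], and positivity of compound matrices for cyclic systems [17], [18]. The new point is that a sum of powers of clock derivatives has these structures.

## VII. Conclusion

On slightly different clocks, modulated dynamic consensus preserves agreement, and the agreed value follows (4) as long as (5) holds. Small constant rate errors only reweight the leaders. Small persistent wander makes (4) exponentially unstable exactly when $m\ge2$. On ideal links and under Assumption 2, a self-timed observer restores exactness. We leave open whether (6) is unstable at every amplitude for odd $m\ge5$, and how accurate the self-timed observer is under sampling and noise.

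## Appendix

### A. The EDCHO error system

Let $\mathsf B$ be an incidence matrix of the graph, and put $G_\mu(e)=k_\mu\mathsf B\lceil\mathsf B^Te\rfloor^{(m-\mu)/n}$. For $e=(e_0,\dots,e_m)\in(\mathbf 1^\perp)^n$, consider

$$\dot e_\mu=e_{\mu+1}-G_\mu(e_0)\quad(\mu<m),\qquad \dot e_m\in\{d\in\mathbf 1^\perp:\|d\|_\infty\le1\}-G_m(e_0).\tag{10}$$

**Proposition 2** ([4, Theorem 7]; [6, Theorem 1 and Corollary 2]). For every connected undirected graph there are $k_0,\dots,k_m>0$ such that the origin of (10) is globally finite-time stable.

The inclusion (10) is upper semicontinuous with compact convex values. It is homogeneous of degree $-1$ when $e_\mu$ has weight $n-\mu$. Put $\varrho(e)=\sum_\mu\|e_\mu\|^{1/(n-\mu)}$.

For gains as in Proposition 2, the converse Lyapunov theorem for homogeneous inclusions [13] gives a positive definite $C^1$ function $F$, homogeneous of degree $n+1$, such that

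$$\nabla F(e)\cdot g\le-c\,\varrho(e)^n,\qquad\|\partial F/\partial e_\mu\|\le C\varrho(e)^{\mu+1},\tag{11}$$

for every vector $g$ in the right-hand side of (10).

### B. Proof of Theorem 1

Dividing all signals by $\theta$, we may assume $\theta=1$. Write $(d/dt)^\mu=\sum_{\nu\le\mu}b_{i,\mu\nu}D_i^\nu$. The coefficients satisfy

$$b_{i,00}=1,\qquad b_{i,\mu+1,\nu}=\dot b_{i,\mu\nu}+\alpha_i^{-1}b_{i,\mu,\nu-1}.$$

Thus $b_{i,\mu0}=0$ for $\mu\ge1$. Uniformly in $t$, we have $b_{i,\mu\mu}=1+O(\eta)$ and $b_{i,\mu\nu}=O(\eta)$ for $\nu<\mu\le n$.

Set $y_{i,n}=D_i^n\sigma_i$ and $z_{i,\mu}=\sum_\nu b_{i,\mu\nu}y_{i,\nu}$, and let $z_\mu=(z_{i,\mu})_i$. By (2) and the recursion, for $\mu\le m$,

$$\dot z_{i,\mu}=z_{i,\mu+1}-\alpha_i^{-1}\sum_{\nu\le\mu}b_{i,\mu\nu}\,G_\nu(z_0)_i,\qquad z_{i,n}=\sigma_i^{(n)}-\sum_{\nu=1}^mb_{i,n\nu}\,x_{i,\nu}.\tag{12}$$

Let $e_\mu$ be the orthogonal projection of $z_\mu$ onto $\mathbf 1^\perp$. Then $G_\nu(z_0)=G_\nu(e_0)$ and $\|G_\nu(e_0)\|\le C\varrho(e)^{m-\nu}$.

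Suppose that $\varrho(e)\le1$ and $\|z_n\|_\infty\le1/2$. The projection of $z_n$ then has $\infty$-norm at most $1$. So $e$ satisfies (10) with an added term of norm at most $C\eta\varrho(e)^{m-\mu}$ in equation $\mu$. By (11), for small $\eta_0$,

$$\dot F\le-(c-C\eta)\varrho(e)^n\le0.\tag{13}$$

Initially $e=0$. Let $t_*\le T$ be maximal such that $e=0$ on $[0,t_*]$. On this interval the common output solves (4), so it equals $y$, and $x_{i,\nu}=D_i^\nu(\sigma_i-y)$.

If $c_0$ is small, (5) bounds the last sum in (12) by $1/8$ at $t_*$. By continuity and Assumption 1, both hypotheses of (13) hold almost everywhere for a short time after $t_*$. Hence $F$ remains zero there, which forces $t_*=T$.

If $f$ is constant, the last sum in (12) vanishes identically, so (5) is not needed. ∎

### C. Proofs of Proposition 1 and of Theorem 2, parts 1 and 2

*Proposition 1.* Put $\partial=d/du$ and $b_i=\beta_i'/\beta_i$, so that $D_i=\beta_i\partial$. Omitting the index $i$,

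$$\begin{aligned}
D^2&=\beta^2[\partial^2+b\partial],\\
D^3&=\beta^3[\partial^3+3b\partial^2+(b'+2b^2)\partial],\\
D^4&=\beta^4[\partial^4+6b\partial^3+(4b'+11b^2)\partial^2+(b''+7bb'+6b^3)\partial].
\end{aligned}$$

The average $\langle a\rangle=N^{-1}\sum_i\beta_i^na_i$ satisfies $\langle1\rangle=1$, $\langle b^2\rangle=q$ and $\langle a\rangle'=\langle a'+nba\rangle$. Hence $\langle b\rangle=0$ and $\langle b'\rangle=-nq$.

For $n=4$, we also have $\langle b''+4bb'\rangle=-4q'$ and $\langle3bb'+6b^3\rangle=\frac32q'$. Averaging the three expansions gives (7). ∎

For fixed $\eta$, the function $\dot u$ is bounded above and away from zero, and has bounded derivatives. So the change of time does not affect whether $\lambda$ is zero or positive. Part 1 follows from $y''=0$.

*Part 2 for $m=3$.* We have $\log(\beta_i/\beta_j)=\eta(f_i-f_j)$. Definition 1 and the Cauchy–Schwarz inequality therefore give $P_1,c>0$ with $\int_u^{u+P_1}q\ge c$ for all $u$.

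Let $\phi''=\frac54q\phi$, with $\phi(0)=1$ and $\phi'(0)=0$. Then $\phi$ is positive, convex and nondecreasing. Consequently,

$$\phi'(u+P_1)\ge c\,\phi(u),\qquad\phi(u+2P_1)\ge(1+cP_1)\phi(u).$$

Direct differentiation shows that $y'=\phi^2$ solves the third equation in (7). Thus $\lambda>0$.

*Part 2 for $m=2h$.* For a solution of (6), define

$$Q=\sum_{i=1}^N\sum_{\nu=1}^h(-1)^{h-\nu}\,(D_i^\nu y)(D_i^{n-\nu}y).$$

It satisfies $|Q(t)|\le C|v|_t^2$. Applying $D_i$ to the inner sum gives, by telescoping,

$$(D_i^{h+1}y)^2+(-1)^{h-1}(D_iy)(D_i^ny).$$

The factor $\alpha_i^{-1}D_iy=\dot y$ is the same for every robot. So (6) yields

$$\dot Q=\sum_i\alpha_i^{-1}(D_i^{h+1}y)^2\ge0.\tag{14}$$

We claim that there are $P_1,c>0$ such that, for every solution and every $t$,

$$Q(t+P_1)-Q(t)\ge c\,|v|_t^2.\tag{15}$$

Suppose not. For each integer $l\ge1$ there are then a time $t_l$ and a solution with $|v|_{t_l}=1$ and $\int_{t_l}^{t_l+l}\dot Q\le1/l$. Shift $t_l$ to $0$ and normalize $y(0)=0$.

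By the Arzelà–Ascoli theorem and continuous dependence, a subsequence of the profiles and solutions converges locally uniformly, with derivatives. The limit profile still wanders. By (14), the limit solution is nonconstant and satisfies $D_i^{h+1}y=0$ on $[0,\infty)$ for every $i$.

Thus $y=\mathsf P_i(\tau_i)$ for nonconstant polynomials $\mathsf P_i$. Every $\tau_i$ is comparable to $t$, so these polynomials have the same degree. Comparing leading terms shows that $\tau_i/\tau_j$ has a positive limit. It follows that

$$\alpha_i/\alpha_j=\mathsf P_i'(\tau_i)/\mathsf P_j'(\tau_j)$$

also has a positive limit. This contradicts wander and proves (15).

Take a nonzero solution with $v(0)=\dots=v^{(h-1)}(0)=0$. Then $Q(0)=0$. By (15), $Q(P_1)>0$ and $Q(t+P_1)\ge(1+c/C)Q(t)$ for $t\ge P_1$. Hence $\lambda>0$. ∎

### D. Proof of Theorem 2, parts 3 and 4

All bounds in this appendix are uniform in time and in small $\eta$.

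*Step 1: expansion.* We now define $u$ by $\dot u=1/\bar\alpha$, and write $\partial$ or a prime for $d/du$. Then

$$D_i=(1+\eta g_i)\partial,\qquad\sum_ig_i=0,\qquad g_i=f_i-\bar f+O(\eta),$$

and the last estimate also holds for derivatives. In terms of $w=\partial y$, equation (6) becomes

$$\frac1N\sum_i[(1+\eta g_i)\partial]^m(1+\eta g_i)w=(\partial^m+\eta^2R)w=0,\qquad R=\sum_{j=0}^mr_j\partial^j.$$

The terms linear in $g$ have cancelled. The $r_j$ are bounded, with bounded derivatives. Each product on the left reads the same in both directions, so the formal adjoint satisfies $R^*=(-1)^mR$. As an operator,

$$R=\frac1N\sum_i\sum_{0\le a<b\le m}\partial^ag_i\,\partial^{b-a}g_i\,\partial^{m-b}+O(\eta).\tag{16}$$

Write $A\equiv B$ if $A-B=H'+O(\eta)$ with $H$ and $H'$ bounded. Put $V=N^{-1}\sum_i(\partial^hg_i)^2$. Integration by parts gives

$$N^{-1}\sum_ig_i\,\partial^{2h}g_i\equiv(-1)^hV.$$

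For even $m$, only the term $(a,b)=(0,m)$ of (16) contributes to $r_0$ modulo derivatives. For odd $m$, only $(0,m)$, $(0,m-1)$ and $(1,m)$ contribute to $r_1$ modulo derivatives. They contribute $m$, $1$ and $1$ copies of $g_i\partial^{2h}g_i$, respectively. Therefore

$$r_0\equiv(-1)^hV\quad(m\text{ even}),\qquad r_1\equiv(-1)^h(m+2)V\quad(m\text{ odd}).\tag{17}$$

For odd $m$, the identity $R^*1=-R1$ also gives, exactly,

$$r_0=U',\qquad U=\tfrac12\sum_{j\ge1}(-\partial)^{j-1}r_j.$$

In particular, $U\equiv r_1/2$.

*Step 2: averaging.* The integral of $\sum_i((f_i-\bar f)^{(h)})^2$ is bounded away from zero over all windows of some fixed length. Otherwise, a limit of shifts of $(f_i-\bar f)_i$ would be bounded on $[0,\infty)$ with zero $h$-th derivative. It would then be constant, which contradicts wander.

So a moving average $\tilde V$ of $V$, over a suitable fixed window, satisfies $c\le\tilde V\le C$ for small $\eta$. It also satisfies $\tilde V\equiv V$.

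Put $\varepsilon=\eta^{1/h}$ and $z_j=\varepsilon^{-j}\partial^jw$ for $0\le j<m$. When $m$ is odd, replace the last coordinate by $z_{m-1}=\varepsilon^{-2h}\partial^{2h}w+Uw$. We have $z_j'=\varepsilon z_{j+1}$, with the following exceptions:

$$\begin{aligned}
m\text{ even:}\quad&z_{m-1}'=-\varepsilon r_0z_0+O(\varepsilon^2\|z\|);\\
m\text{ odd:}\quad&z_{m-2}'=\varepsilon(z_{m-1}-Uz_0),\\
&z_{m-1}'=-\varepsilon(r_1-U)z_1+O(\varepsilon^2\|z\|).
\end{aligned}$$

Let $J$ be the upper shift matrix, and let $E_{ab}$ be the matrix units, indexed from $0$. Put

$$E=\begin{cases}E_{m-1,0},&m\text{ even},\\ \frac{m+2}2(E_{m-2,0}+E_{m-1,1}),&m\text{ odd}.\end{cases}$$

By (17), $z'=\varepsilon[J+(-1)^{h+1}\tilde VE+H'+O(\varepsilon)]z$, with $H$ and $H'$ bounded. Substitute $z=(I+\varepsilon H)\tilde z$ and use the slow time $s=\varepsilon u$. This gives

$$\frac{d\tilde z}{ds}=\big[J+(-1)^{h+1}\tilde VE+O(\varepsilon)\big]\tilde z.\tag{18}$$

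The coefficient matrix is bounded, so $\lambda\le C\varepsilon$.

*Step 3: positivity.* In this step we omit the $O(\varepsilon)$ term, and primes denote $d/ds$. We show that either (18) or its second exterior power has a nonnegative irreducible coefficient matrix in fixed coordinates. Write $A\to B$ if $A$ occurs with a positive coefficient in $B'$.

If $h$ is odd, the matrix $J+\tilde VE$ is nonnegative. Its graph is one cycle for even $m$, and two overlapping cycles for odd $m$. In both cases it is irreducible.

If $h$ is even, take two solutions $z,\hat z$ and put $w_{ab}=z_a\hat z_b-z_b\hat z_a$. Use the coordinates with $a<b$, and set $w_{am}=0$. The matrix $J$ contributes $w_{a+1,b}+w_{a,b+1}$ to $w_{ab}'$. Along these *shift edges*, $w_{m-2,m-1}$ reaches every coordinate, and every coordinate reaches $w_{01}$.

For even $m$, the only other contribution is $\tilde Vw_{0a}$ in $w_{a,m-1}'$. All coefficients are nonnegative, and the path

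$$w_{01}\to w_{1,m-1}\to w_{0,m-1}\to w_{0,m-2}\to w_{m-2,m-1}$$

proves irreducibility.

For odd $m$, which here means $m\ge5$, put $W=(m+2)\tilde V/2$. The other contributions are:

- $Ww_{0a}$ in $w_{a,m-2}'$;
- $Ww_{1a}$ in $w_{a,m-1}'$, for $a<m-2$;
- $W(w_{1,m-2}-w_{0,m-1})$ in $w_{m-2,m-1}'$.

Two coefficients are negative, one of them through $w_{10}=-w_{01}$. To remove them, replace $w_{1,m-2}$ and $w_{0,m-1}$ by $w_\pm=w_{1,m-2}\pm w_{0,m-1}$. Then

$$\begin{aligned}
w_+'&=w_{2,m-2}+2w_{1,m-1},&\qquad w_{0,m-2}'&=w_+,\\
w_-'&=w_{2,m-2}+2Ww_{01},&w_{m-2,m-1}'&=Ww_-.
\end{aligned}$$

The variable $w_{0,m-1}$ occurs in no other equation, and $w_{1,m-2}=(w_++w_-)/2$. So all coefficients are now nonnegative. Every shift edge survives if both replaced coordinates are read as $w_+$. The path $w_{01}\to w_-\to w_{m-2,m-1}$ then proves irreducibility.

*Step 4: growth.* Since $\tilde V\ge c$, the matrix found in Step 3 dominates a fixed nonnegative irreducible matrix $A_0$ entrywise. Its transition matrix over any unit interval of $s$ is therefore at least $e^{A_0}\ge I+c_1\mathbf 1\mathbf 1^T$, for some $c_1>0$.

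Restoring the $O(\varepsilon)$ term changes this transition matrix by $O(\varepsilon)$. For small $\eta$, it remains at least $I+\frac{c_1}2\mathbf 1\mathbf 1^T$. Products of such matrices grow exponentially in $s$, at a rate independent of $\eta$. The norm of a second exterior power is at most the square of the original norm. Hence $\lambda\ge c\varepsilon$ in every case, which proves part 3.

If $f$ is periodic, average over a whole number of periods in Step 2. Then $\tilde V=V_0+O(\eta)$. So (18) is a uniformly small perturbation of the constant matrix $J+(-1)^{h+1}V_0E$, whose characteristic polynomial is

$$\zeta^{m-2h}\big(\zeta^{2h}+(-1)^ha_mV_0\big).$$

The largest growth rate of a constant linear system is continuous under uniformly small perturbations, by the roughness of exponential dichotomies [19]. Since $\dot u=1+O(\eta)$, the ratio $\lambda/\varepsilon$ tends to the largest real part of a root. This proves part 4. ∎

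### E. Proof of Theorem 3

Fix $\eta>0$ small enough that $\lambda>0$. The constants in Steps 1 and 2 may depend on $\eta$. Those in Step 3 do not.

*Step 1: the solutions that a leader can excite.* Put $M_iv=D_i^m(\alpha_iv)$ and $M=\sum_iM_i$. Then $D_i^ny=M_i\dot y$ and $M_i^*=(-1)^mM_i$. Integration by parts gives

$$\omega Mv-(-1)^mvM\omega=\frac d{dt}[\omega,v].\tag{19}$$

The bracket is a symmetric or skew bilinear form in the derivatives of orders $0,\dots,m-1$. Its matrix is bounded and anti-triangular, with antidiagonal entries $\pm\sum_i\alpha_i^n$. So its inverse is bounded too. On the solution space $\mathcal X=\ker M$, the bracket is constant in time and nondegenerate. Fix the norm $|v|=|v|_{T_c}$ on $\mathcal X$.

For $\psi\in C_c^\infty(T_c,\infty)$, let $y_\psi$ solve $\sum_iD_i^ny_\psi=D_j^n\psi$ with zero data at $T_c$. After the support of $\psi$, the derivative $\dot y_\psi$ coincides with some $v_\psi\in\mathcal X$. Let $\mathcal R$ be the subspace of all $v_\psi$. By (19), for $\omega\in\mathcal X$,

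$$[\omega,v_\psi]=\int\omega M_j\dot\psi\,dt=(-1)^{n}\int\psi\,\frac d{dt}(M_j\omega)\,dt.$$

Hence the annihilator of $\mathcal R$ under the bracket is

$$\mathcal W=\{\omega\in\mathcal X:M_j\omega\text{ is constant on }(T_c,\infty)\},$$

and $\mathcal R$ is the annihilator of $\mathcal W$.

For $\omega\in\mathcal W$, the function $\alpha_j\omega$ is a polynomial in $\tau_j$ of degree at most $m$. Since $M\omega=0$, the norm $|\omega|_t$ is uniformly equivalent to the norm of $(D_j^\nu(\alpha_j\omega))_{\nu\le m}$ at $t$. Taylor's formula now gives, for $t\ge T_c+1$,

$$|\omega|\le Ct^m|\omega|_t\qquad(\omega\in\mathcal W).\tag{20}$$

*Step 2: some excited solution has growth rate at least $\lambda/3$.* Suppose not. Then there is $0<\lambda_0<\lambda/3$ such that $|v|_t\le Ce^{\lambda_0t}|v|$ on $\mathcal R$.

Let $v\in\mathcal R$. For every $r\in\mathcal R$, evaluating the bracket at time $t$ gives $|[v,r]|\le Ce^{\lambda_0t}|v|_t|r|$. So the distance from $v$ to $\mathcal W$ is at most $Ce^{\lambda_0t}|v|_t$.

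On the finite-dimensional space $\mathcal R$, the distances to $\mathcal W$ and to $\mathcal W\cap\mathcal R$ are comparable. Thus $v=\omega+r$, with $\omega\in\mathcal W\cap\mathcal R$, $r\in\mathcal R$ and $|r|\le Ce^{\lambda_0t}|v|_t$. It follows that $|\omega|_t\le Ce^{2\lambda_0t}|v|_t$, and (20) yields

$$|v|\le Ct^me^{2\lambda_0t}|v|_t\qquad(v\in\mathcal R).\tag{21}$$

Now fix any $x\in\mathcal X$, and let $r_t\in\mathcal R$ be its nearest point in the norm $|\cdot|_t$. By duality and (20),

$$|x-r_t|_t\le C\sup\{|[\omega,x]|:\omega\in\mathcal W,\ |\omega|_t\le1\}\le Ct^m.$$

The norms at times $t$ and $t+1$ are uniformly equivalent, so $|r_{t+1}-r_t|_t\le Ct^m$. Applying (21) and summing over integer times gives $|r_t|\le Ct^{2m+1}e^{2\lambda_0t}$. Hence $|x|_t\le Ct^{2m+1}e^{3\lambda_0t}$. Since $x$ is arbitrary, $\lambda\le3\lambda_0$, a contradiction.

The functions $\psi$ for which $v_\psi$ has growth rate below $\lambda/3$ therefore form a proper linear subspace. Take $\psi$ outside it, supported in $(T_c,t_1)$.

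*Step 3: return to the nonlinear protocol.* On $[0,T_c]$, the solution of (4) is $\bar\sigma$ in each block, and (5) holds for small $\eta$. After $T_c$, this solution is constant in every block except the displaced one, where it equals a constant plus $\delta y_\psi$. In the label block the constant is $N_L/N$.

For $t\ge t_1$, equation (6) gives $|y_\psi^{(n)}|\le C\eta\sum_{\nu=1}^m|y_\psi^{(\nu)}|$. On a unit interval, intermediate derivatives satisfy $\|g^{(\nu)}\|_\infty\le C(\|g\|_\infty+\|g^{(n)}\|_\infty)$. For small $\eta$, these two bounds give

$$\max_{\nu\le m}|y_\psi^{(\nu)}(t)|\le C_1\max_{[t-1,t]}|y_\psi|,\qquad t\ge t_1+1,\tag{22}$$

with $C_1$ independent of $\eta$ and $\psi$. By Step 2, $y_\psi$ is therefore unbounded.

Choose $\delta\ne0$ so small that $|\delta\psi^{(n)}|\le\theta/4$. Require also that $\delta\psi$, $\delta y_\psi$ and their first $m$ derivatives have modulus at most $1$ on $[T_c,t_1+1]$.

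Put $c=c_0\theta/C_1$, and let $T_*$ be the first time at which $|\delta y_\psi|=c/\eta$. For small $\eta$ we have $T_*>t_1+1$. The choice of $\delta$ and (22) give (5) on $[0,T_*]$, so Theorem 1 applies there to all four blocks. By (3), the error at $T_*$ is $(N/N_L)\,c/\eta\ge c/\eta$. ∎

### F. Proof of Theorem 4

Let $\chi(t)=\int_0^t\bar\alpha^{-1}$, $e_i=\chi_i-\chi$ and $d_i=1-\alpha_i/\bar\alpha$. Equation (8) becomes

$$\alpha_i\dot e_i=d_i-N_{\max}\sum_{j\in\mathcal N_i}\operatorname{sign}(e_i-e_j).$$

Since $\sum_id_i=0$, $d_i<1$ and the graph is connected,

$$\sum_id_ie_i\le\sum_i(e_i-\min_je_j)\le N\sum_{\{i,j\}\text{ edge}}|e_i-e_j|.$$

Thus $S=\frac12\sum_i\alpha_ie_i^2$ satisfies $\dot S\le\frac12\sum_i\dot\alpha_ie_i^2\le CS$. As $S(0)=0$, we obtain $\chi_i=\chi$ for all $t\ge0$.

We have $D_i\chi=\alpha_i/\bar\alpha$, so Assumption 2 gives a known bound on $|D_i^n(\kappa(\tau_i/T_0)\chi)|$. By [12], there are gains $\gamma_\mu$ for which the error system of (9) is finite-time stable under this bound. The input and its first $m$ derivatives vanish initially, so the error starts at zero and stays there.

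Hence $\xi_{i,\mu}=D_i^\mu\chi$ whenever $\tau_i\ge T_0$. This holds once $\chi\ge T_1$, because $d\tau_i/d\chi\ge\alpha_-/\alpha_+$.

From then on, dividing the position blocks by $\xi_{i,1}=D_i\chi$ turns $D_i$ into $d/d\chi$ at every robot. These blocks are therefore (2) with the common clock $\chi-T_1$.

Since $d/d\chi=\bar\alpha\,d/dt$, Assumption 2 bounds $d^n\boldsymbol\sigma_i/d\chi^n$. The positions themselves enter this bound only while $\chi\le3T_1$, and hence only for $t\le T_c$. Take $\theta$ to be four times the bound. Theorem 1 with $\eta=0$ gives $\mathbf y_{i,\mu}=d^\mu\bar{\boldsymbol\sigma}/d\chi^\mu$.

At $\chi=2T_1$ we have $\kappa_1=1$ and $\kappa_2=0$, so $l_i=N_L/N$. For $\chi\ge3T_1$ we have $\bar{\boldsymbol\sigma}=(N_L/N)\bar{\mathbf p}$, and the chain rule gives $\hat{\mathbf p}_{i,\mu}=D_i^\mu\bar{\mathbf p}$. Finally, $\chi(T_c)\ge T_c/\alpha_+=3T_1$. ∎
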